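\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\en}[1]{[\![#1]\!]}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Limits of Aperiodic Sampled-Data Washout Control\\ for Single-Input Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how long aperiodic sampling intervals may be if a single-input affine plant, with known matrices and measured state, is to be driven to its unknown unforced equilibrium. The limit is an explicit function of the unstable poles, it covers all causal controllers, and the constants do not depend on the order of the plant. A second formula gives the limit for linear time-invariant controllers with a quadratic Lyapunov certificate, among which a first-order washout filter is optimal. The two limits are comparable unless a fast real pole coexists with a slower, nearly undamped oscillation. In that case their ratio can be arbitrarily large, already in order three. For intervals that vary around a period $T$, with unstable frequencies at most $1/T$, we obtain the sharp constant: the largest tolerable relative jitter is the reciprocal of an explicit integral, with relative error $O(1/(RT))$ uniformly over plants. Here $R$ is the sum of the real parts of the unstable poles, the largest real pole excluded. A first-order washout filter attains this value.
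\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
A washout controller stabilizes an equilibrium without knowing its location and without displacing it \cite{HLA}. Giorgetti, Crocetti, Fravolini and Ferrante \cite{GCFF} studied such controllers for affine plants whose sampling intervals vary unpredictably in a range $[T_1,T_2]$. They characterized the linear controllers that solve the problem and gave a design based on clock-dependent matrix inequalities. In their example, the largest certified $T_2$ keeps growing with the degree of the sum-of-squares relaxation. This raises two questions. For which $T_1,T_2$ does any controller exist? How much is lost by using a washout filter with a quadratic certificate?

The literature on aperiodic sampling, surveyed in \cite{Hetel}, mostly provides sufficient conditions. They rest on small-gain arguments \cite{Mirkin}, on uncertain discrete-time models \cite{FN,SL}, or on clock-dependent Lyapunov functions, which are exact for quadratic stabilizability \cite{Briat}. When these tests fail, other controllers may still succeed. Limits in terms of the unstable poles are known for other imperfections of the loop, such as finite data rates \cite{NE}, quantization \cite{EM,FX}, fading \cite{Elia}, constant delay \cite{MM}, and clock offsets between sensor and controller \cite{OWYH}. Varying sampling intervals behave differently. They perturb the whole state transition rather than one channel, and a single unstable real pole tolerates any bounded variation.

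\subsection{Contributions}
We answer both questions for single-input plants with measured state, known matrices and unknown drift. Let $\lambda_1,\dots,\lambda_n$ be the poles with nonnegative real part, repeated according to multiplicity. Let $\mu$ be the largest real one ($\mu=0$ if none is real), and put
\begin{equation}\label{eq:data}
R=\sum_{i}\Re\lambda_i-\mu,\qquad \omega=\max_i|\Im\lambda_i|,\qquad
\I(T)=\int_0^1\prod_{i}\frac{e^{\lambda_iT}+s}{1+se^{\lambda_iT}}\,ds .
\end{equation}
Let $\tau(\varrho)$ be the positive root of $\varrho\,\tau e^{\mu\tau}=1$, with $\tau(0)=\infty$.

Theorem~\ref{th:masi} concerns arbitrarily small $T_1$. Up to absolute constants, the largest $T_2$ is
\[
\min\{\tau(R),1/\omega\}\ \text{ for arbitrary controllers},\qquad
\tau(R+\omega)\ \text{ for quadratic linear designs}.
\]
Thus the nominal conditions of \cite[Proposition~2]{GCFF} are within an absolute factor of every causal controller unless $R<\omega<\mu$, and in that regime the loss is unbounded. Theorem~\ref{th:jitter} concerns intervals in $[T(1-\eps),T(1+\eps)]$ with $\omega T\le1$. For both classes of controllers, the largest tolerable $\eps$ is
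\[
\frac{1+O(1/(RT))}{\I(T)} .
\]
The estimates are uniform in the plant and in its order, and they allow repeated and imaginary poles. To our knowledge, bounds of this kind have not been published before.

The upper bounds use random sampling sequences, in the spirit of the mean-square analysis of \cite{Elia}. The main new tool is an energy balance for jittered trajectories whose error does not depend on the dimension (Lemma~\ref{lem:energy}).

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} gives the necessary conditions and the two theorems. Section~\ref{sec:design} constructs the controllers, and Section~\ref{sec:ex} contains examples.

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute. The letter $M$ denotes constants that may depend on the plant and on the sampling range. We set $1/0=\infty$. A Euclidean norm is one induced by an inner product. A compact family of matrices is \emph{quadratically stable} if all its members have norm less than one in a common Euclidean norm. We write $f\otimes f$ for the operator $\langle f,\cdot\rangle f$ and $\|\Delta\|_1$ for the trace norm.

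\subsection{Preliminaries on frequency-domain tools}
For $W(\zeta)=\sum_{j\ge0}c_j\zeta^j$ with coefficients in a Hilbert space, let $\|W\|^2=\sum_j|c_j|^2$. This is the mean of $|W|^2$ on the unit circle, and $|W(\zeta)|^2\le\|W\|^2/(1-|\zeta|^2)$ for $|\zeta|<1$. For $|a|<1$,
\begin{equation}\label{eq:factor}
\Big|\frac{1+\bar a\zeta}{\zeta+a}\Big|^2=1+\frac{(1-|a|^2)(1-|\zeta|^2)}{|\zeta+a|^2}.
\end{equation}
We use the Kalman--Yakubovich--Popov (KYP) lemma in the following form \cite{Rantzer}. Let $\dot y=\hat Ay+\hat bv$ be controllable, with no imaginary eigenvalue. Let $Q(y,v)$ be a real quadratic form whose Hermitian extension is nonnegative whenever $i\nu y=\hat Ay+\hat bv$ with $\nu\in\R$. Then some symmetric $X$ satisfies $\frac{d}{dt}y^\top Xy\le Q(y,v)$ along all trajectories.

\section{Problem Statement}\label{sec:problem}
\subsection{Problem setting}
Consider the plant
\begin{equation}\label{eq:plant}
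\dot x=Ax+Bu_k+d,\qquad t\in[t_k,t_{k+1}),\qquad t_0=0,
\end{equation}
where $u_k\in\R$, the matrices $A,B$ are known, and $d$ is an unknown constant vector.

\begin{assumption}\label{as:sampling}
The intervals $h_k=t_{k+1}-t_k$ lie in $[T_1,T_2]$, where $0<T_1\le T_2$.
\end{assumption}
\begin{assumption}\label{as:plant}
The pair $(A,B)$ is stabilizable, and $A$ is nonsingular and not Hurwitz.
\end{assumption}

Both assumptions stand throughout. Nonsingularity gives a unique unforced equilibrium $\bar x=-A^{-1}d$, and a Hurwitz plant needs no control. A \emph{controller} is any deterministic rule that selects $u_k$ from $x(t_0),\dots,x(t_k)$ and $t_0,\dots,t_k$.

\begin{problem}\label{prob}
Find a controller such that $x(t)\to\bar x$ and $u_k\to0$ for every $d$, every $x(0)$ and every admissible sampling sequence.
\end{problem}

We call the problem \emph{quadratically solvable} if it is solved by a controller
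\begin{equation}\label{eq:lti}
\xi_{k+1}=A_c\xi_k+B_cx(t_k),\qquad u_k=C_c\xi_k+D_cx(t_k),
\end{equation}
of any order, whose closed-loop transition matrices over one interval $h\in[T_1,T_2]$ form a quadratically stable family. Such a controller uses no clock and gives exponential convergence.

Let $T^\star$ be the supremum of the $T_2$ for which Problem~\ref{prob} is solvable for every $T_1\in(0,T_2]$. Let $\eps^\star(T)$ be the supremum of the $\eps\in(0,1)$ for which it is solvable on $[T(1-\eps),T(1+\eps)]$. Define $T_{\rm q}$ and $\eps_{\rm q}(T)$ in the same way for quadratic solvability.

\subsection{Impulsive modeling}
Split $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ has the eigenvalues $\lambda_1,\dots,\lambda_n$ and $A_s$ is Hurwitz. With $z_k=(x_u(t_k)-\bar x_u,u_{k-1})$ and $w_k=u_k-u_{k-1}$, where $u_{-1}$ is arbitrary,
\begin{equation}\label{eq:imp}
z_{k+1}=e^{Fh_k}(z_k+bw_k),\qquad
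F=\begin{bmatrix}A_u&B_u\\0&0\end{bmatrix},\quad b=\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation}
The pair $(F,b)$ is controllable, and $\mu$ is the largest real eigenvalue of $F$. Put $H=[I\ \ 0]$ and consider the property
\begin{equation}\label{eq:Q}
\text{for some row $K$, the family }He^{Fh}\begin{bmatrix}I\\K\end{bmatrix},\ h\in[T_1,T_2],\text{ is quadratically stable.}\tag{Q}
\end{equation}
The following standard observation holds for any square matrix $F$.

\begin{fact}\label{fact:static}
Let $\Phi(h)$, $h\in[T_1,T_2]$, be quadratically stable. If $HN\Phi(h)=He^{Fh}N$ for a matrix $N$ such that $HN$ is onto, then \eqref{eq:Q} holds.
\end{fact}
\begin{proof}
Take $P\succ0$ with $\Phi P\Phi^\top\prec P$, and let $Z=NPN^\top$. Then $He^{Fh}Ze^{F^\top h}H^\top\prec Z_{11}$. For $K=Z_{21}Z_{11}^{-1}$ one has
$Z\succeq\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]Z_{11}\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]^\top$, which gives \eqref{eq:Q}.
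\end{proof}

The next lemma upgrades convergence to exponential convergence. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:exp}
Suppose that Problem~\ref{prob} is solvable, and restrict the $h_k$ to a finite subset of $[T_1,T_2]$. There are $M$ and $\rho<1$ such that, for every $z_0$, some impulses $w_k=w_k(h_0,\dots,h_{k-1})$ give $|z_k|+|w_k|\le M\rho^k|z_0|$ for all sampling sequences.
\end{lemma}

We may now replace $F$ by $F+\alpha I$ with $\alpha>0$ small, which multiplies trajectories by $e^{\alpha t}$. The conclusion of Lemma~\ref{lem:exp} survives this change. Conversely, \eqref{eq:Q} for $F+\alpha I$ implies \eqref{eq:Q} for $F$, and the same is true of exponential stability under a positively homogeneous feedback. The quantities $\mu,R,\omega,\I$ computed from the spectrum of $F+\alpha I$ tend to those of the plant as $\alpha\to0$. Our designs are stated under strict inequalities, and the bounds derived from Lemma~\ref{lem:exp} pass to the limit.

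\emph{In the proofs we therefore assume, unless stated otherwise, that the eigenvalues $\lambda_1,\dots,\lambda_{n+1}$ of $F$ have real parts $\sigma_1\ge\dots\ge\sigma_{n+1}>0$.} Put $R'=\sum_{i\ge2}\sigma_i$. Either $\mu=\sigma_1$ or $\sigma_1=\sigma_2$, so $R'\ge R/2$. For $h>0$ define the real Blaschke product
\[
\Theta_h(\zeta)=\prod_i\frac{\zeta+a_i}{1+\bar a_i\zeta},\qquad a_i=e^{-\lambda_ih}.
\]
Then $\I(T)=\int_0^1ds/\Theta_T(s)$, and
\begin{equation}\label{eq:m}
m_h:=|\Theta_h(0)|+|\Theta_h'(0)|\le\min\big\{(2+Rh)e^{-Rh/2},\ e^{-Rh}+2e^{-\mu h}\big\}.
\end{equation}
Indeed, at $0$ the $i$th factor has derivative $1-|a_i|^2\le\min\{1,2\sigma_ih\}$, and the product of the others has modulus at most $e^{-R'h}$. So $m_h\le2(1+R'h)e^{-R'h}$, which gives the first bound. The second follows by splitting off the factor of $\mu$, since the derivative of a Blaschke product at $0$ has modulus at most one.

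\section{Main Results}\label{sec:main}
\subsection{The maximum allowable sampling interval}
If each sample is either on time or late, at random, then a fixed share of the control energy is unpredictable. The following lemma expresses this as an interpolation constraint.

\begin{lemma}\label{lem:mart}
Suppose that Problem~\ref{prob} is solvable on $[T(1-\eps),T(1+\eps)]$, and let $\beta\in(0,1)$. There are Hilbert-space-valued functions $W_0,W_1$, analytic on the closed unit disc, such that
\[
\|W_0\|^2+\|W_1\|^2=1,\qquad |W_0(0)|^2\ge\beta\|W_0\|^2,\qquad |W_1(0)|^2\ge(1-\beta)\|W_1\|^2,
\]
and $\lambda\mapsto W_0(e^{-\lambda T})+e^{-\eps\lambda T}W_1(e^{-\lambda T})$ vanishes at the eigenvalues of $F$, with multiplicity.
\end{lemma}

\begin{proposition}\label{prop:nec}
Let $T_1\le T_2/4$.
\begin{itemize}
\item[(a)] If Problem~\ref{prob} is solvable, then $\omega T_2<\pi$, $RT_2\le14$ and $RT_2e^{\mu T_2/3}\le42$.
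\item[(b)] If it is quadratically solvable, then also $\omega T_2e^{\mu T_2/4}\le C$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) If $\omega T_2\ge\pi$, then $[T_1,T_2]$ contains a multiple $h$ of $\pi/\omega$. The matrix $e^{Ah}$ then has two independent left eigenvectors for one real eigenvalue of modulus at least one. With a single input, the plant sampled with period $h$ is not stabilizable. Hence $\omega T_2<\pi$.

Let $h=T_2/3$, and apply Lemma~\ref{lem:mart} with $T=2h$ and $\eps=1/2$. The function $W(\zeta)=W_0(\zeta^2)+\zeta W_1(\zeta^2)$ has norm one. Since $\omega h<\pi$, it vanishes at the points $e^{-\lambda_ih}$ with multiplicity. Thus $W(\zeta)=\Theta_h(-\zeta)\tilde W(\zeta)$ with $\tilde W$ analytic and $\|\tilde W\|=1$. Comparing the first two Taylor coefficients gives
\begin{equation}\label{eq:head}
|W_0(0)|\le e^{-\mu h},\qquad |W_0(0)|^2+|W_1(0)|^2\le m_h^2 .
\end{equation}
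The choice $\beta=1/2$ yields $m_h^2\ge1/2$, so $Rh\le4.6$ by \eqref{eq:m}. Now choose $\beta=e^{-\mu h}$. By \eqref{eq:head}, $\|W_0\|^2\le\beta$, and hence $m_h\ge|W_1(0)|\ge1-\beta$. By \eqref{eq:m}, $1-e^{-Rh}\le3e^{-\mu h}$. Since $Rh\le4.6$, it follows that $Rh\le14e^{-\mu h}$.

(b) No shift of $F$ is used here. Suppose that $\omega>0$, and let $\lambda$ be an eigenvalue of $F$ with imaginary part $\omega$. Put $h=T_2/4$ and $\Lambda=e^{\mu h}$. By (a), $1\le|e^{\lambda h}|\le C$ and $\omega h<\pi/4$. So we may assume that $\Lambda$ exceeds a large absolute constant.

Take left eigenvectors $\ell_\mu,\ell_\lambda$ of $F$ with $\ell_\mu b=\ell_\lambda b=1$. Put $v=\ell_\mu z\in\R$ and $y=\ell_\lambda z-v\in\mathbb C\cong\R^2$. Impulses change only $v$, and the flow over a time $t$ maps $y$ to $e^{\lambda t}(y+v)-e^{\mu t}v$. Apply Fact~\ref{fact:static} to this three-dimensional system, with $N$ mapping the closed-loop state to $(y,v)$ just after the impulse. We get a Euclidean norm on $\R^2$ and a real-linear map $L:\mathbb C\to\R\subset\mathbb C$ such that
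\[
\Phi_j=U^j(I+L)-\Lambda^jL\quad\text{satisfies}\quad\|\Phi_j\|<1,\qquad j=1,\dots,4,
\]
where $U$ is multiplication by $e^{\lambda h}$. Since $\det U\ge1$, the number $l=\|L\|$ is positive. The identity
\[
\Phi_4-2\Re(e^{\lambda h})\Phi_3+|e^{\lambda h}|^2\Phi_2=-\Lambda^2|\Lambda-e^{\lambda h}|^2L
\]
gives $l\le C\Lambda^{-4}$. From $U=(\Phi_1+\Lambda L)(I+L)^{-1}$ we get $\|U\|\le1+C\Lambda l$. As $\det U\ge1$, polar decomposition gives a rotation $\Omega$ with $\|U-\Omega\|\le C\Lambda l$.

In orthonormal coordinates write $L=l\,pq^\top$ with unit vectors $p,q$, and let $p_j=\Omega^{-j}p$. Then
\[
1+\tfrac14\Lambda^jl\,|p_j-q|^2\le\|I-\Lambda^jl\,p_jq^\top\|=\|\Omega^j-\Lambda^jL\|\le1+C\Lambda l .
\]
The first inequality follows by evaluating the quadratic form in the direction $p_j-q$. Taking $j=3,4$ gives $\|\Omega-I\|=|p_3-p_4|\le C/\Lambda$. Therefore $\omega h/2\le|e^{\lambda h}-1|\le\|U-I\|\le C/\Lambda$.
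\end{proof}

These conditions are also sufficient, up to absolute factors in $T_2$.

\begin{theorem}\label{th:masi}
For every single-input plant \eqref{eq:plant} satisfying Assumption~\ref{as:plant},
\begin{align}
\tfrac1{64}\min\{\tau(R),1/\omega\}&\le T^\star\le42\min\{\tau(R),1/\omega\},\label{eq:Tstar}\\
\tfrac12\,\tau(R+\omega)&\le T_{\rm q}\le C\,\tau(R+\omega).\label{eq:Tq}
\end{align}
For all $0<T_1\le T_2<T_{\rm q}$, a first-order washout filter solves Problem~\ref{prob}.
\end{theorem}
\begin{proof}
Let $k\ge1$. If $\varrho te^{\mu t}\le k$, then $t\le k\tau(\varrho)$. If $t<\tau(\varrho)/k$, then $\varrho te^{\mu t}<1/k$. The upper bounds now follow from Proposition~\ref{prop:nec}. The other claims follow from Propositions~\ref{prop:washout}--\ref{prop:nonlinear} below.
\end{proof}

\begin{remark}
We have $\tau(R+\omega)\ge\frac12\min\{\tau(R),\tau(\omega)\}$. Also, $\tau(\omega)\ge\tau(R)$ if $\omega\le R$, and $\tau(\omega)\ge1/(2\omega)$ if $\mu\le\omega$. Hence $T^\star\le336\,T_{\rm q}$ unless $R<\omega<\mu$. This includes all plants whose unstable poles are real.
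\end{remark}

\subsection{The jitter margin}\label{sec:jitter}
Let $\omega T\le1$, and rescale time so that $T=1$. Write $\Theta=\Theta_1$, $\theta=\Theta(0)$ and $\I=\I(1)$.

We use the classical functional model of a contraction \cite{SNF}. Let $\mathcal K$ be the space of real strictly proper rational functions with denominator $\prod_i(\zeta+a_i)$, with the mean-square norm on the unit circle. The functionals
\[
p(f)=\theta f(0),\qquad q(f)=\lim_{\zeta\to\infty}\zeta f(\zeta)
\]
have norm at most one. The operator $Sf=q(f)-\zeta f$ has the eigenvalues $a_i$, and $S^{-1}f=(f(0)-f)/\zeta$. The vector $\theta-1/\Theta$ has poles of full order, so it is cyclic. Controllable single-input pairs with the same characteristic polynomial are similar. We may thus take $\mathcal K$ as the state space of \eqref{eq:imp}, with $F=-\log S$ and $b=\theta-1/\Theta$.

For a state $f$, an impulse $w$ and an interval $1+\eta$, define
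\[
f_t=e^{(1+t\eta)F}(f+bw)\quad(0\le t\le1),\qquad p_t=p(f_t),\qquad \delta=\frac{p(f)-w}{\theta}.
\]
So $f_0$ is the successor of $f$ without jitter, and $f_1$ is the true successor. The formula for $S^{-1}$ gives
\begin{equation}\label{eq:step}
\zeta f_0=\delta-f+w/\Theta,\qquad \|f_0\|^2=\|f\|^2+\delta^2-w^2 .
\end{equation}
The second identity uses $\langle f,1\rangle=0$, $\langle1,1/\Theta\rangle=\theta$ and $\langle f,1/\Theta\rangle=p(f)=w+\theta\delta$.

An \emph{ensemble} is a countable family of triples $(f,w,\eta)$ with $|\eta|\le\eps$, carrying positive weights $\nu$ such that $\sum\nu(\|f\|^2+w^2)<\infty$. For a scalar $\phi$ attached to each triple, write $\en{\phi}^2=\sum\nu|\phi|^2$. Put
\[
\Delta=\sum\nu\,(f_1\otimes f_1-f\otimes f),\qquad E^2=\en{w}^2+\en{\delta}^2+\|\Delta\|_1 .
\]
The next lemma shows that, in the energy balance, jitter acts like one scalar disturbance of gain $\I$.

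\begin{lemma}\label{lem:energy}
Let $\kappa=\eps\I$ and $\vartheta=1/(1+R)$. There is an absolute constant $c$ such that, if $\kappa\le2$ and $\kappa\vartheta\le c$, every ensemble satisfies
\begin{equation}\label{eq:balance}
\tr\Delta=\en{\delta+\eta\I p_0}^2-\en{w}^2+O(\kappa\vartheta E^2),\qquad
\en{p_0}^2=\en{p_1}^2+O(\kappa\vartheta E^2).
\end{equation}
Moreover, if $E=0$, then every $f$ in the ensemble is zero.
\end{lemma}

\begin{proposition}\label{prop:necjit}
If $\omega T\le1$ and Problem~\ref{prob} is solvable on $[T(1-\eps),T(1+\eps)]$, then $\eps\I(T)\le1+C/(RT)$.
\end{proposition}
\begin{proof}
Let $T=1$, and let $R_0$ be a large absolute constant.

\emph{Case $R\ge R_0$.} We prove that $\kappa\le1+C\vartheta$ with $C$ independent of $R_0$. This bound is below $2$ and $\eps$ may be decreased, so it suffices to treat $\kappa<2$. Since $\dim\mathcal K\ge2$, there is a unit initial state $f^{\rm in}$ with $p(f^{\rm in})=0$. Apply Lemma~\ref{lem:exp} with the intervals $1\pm\eps$. To each word $(\eta_0,\dots,\eta_k)$ in $\pm\eps$ attach the triple $(z_k,w_k,\eta_k)$, with weight $2^{-k-1}$.

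The sum defining $\Delta$ telescopes to $-f^{\rm in}\otimes f^{\rm in}$. In particular, $\en{p_1}=\en{p(f)}=\en{w+\theta\delta}$. Neither $\delta$ nor $p_0$ depends on the last letter $\eta_k$, so the cross term in \eqref{eq:balance} vanishes. As $\theta\le e^{-R}\le\vartheta$, we obtain
\[
1+\en{\delta}^2+(\kappa^2-1)\en{w}^2\le C\vartheta\big(1+\en{\delta}^2+\en{w}^2\big).
\]
Hence $\min\{1,\kappa^2-1\}\le C\vartheta$, which proves the claim for large $R_0$.

\emph{Case $R\le R_0$.} Let $a=e^{-\mu}$. By \eqref{eq:factor}, each factor of $1/\Theta$ has decreasing modulus on $[0,1]$. So $\I\le e^R\int_0^1\frac{1+as}{s+a}ds\le C(1+\mu)$, and it suffices to show that $\eps\mu R\le C$. We may assume that $\beta=e^{-\eps\mu}$ is small.

Apply Lemma~\ref{lem:mart}. From $W_0(a)=-\beta W_1(a)$ and $a\le\beta$ we get $|W_0(0)|\le C\beta$. Thus $\|W_0\|^2\le C\beta$ and $|W_1(0)|\ge1-C\beta$.

Let $\Psi$ be the Blaschke product with the zeros $a_i$, one copy of $a$ being omitted. These zeros lie in $D=\{e^{-R_0}/2<|\zeta|<1,\ \Re\zeta>0\}$, at distance at least $c$ from the part of $\partial D$ inside the disc. By \eqref{eq:factor}, $1/|\Psi|\le C$ on $\partial D$. The function $(W_1+\zeta^{-\eps}W_0)/\Psi$ is analytic in $D$, so the residue theorem gives
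\[
\frac{W_1(0)}{\Psi(0)}=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{W_1}{\zeta\Psi}\,d\zeta+\frac1{2\pi i}\oint_{\partial D}\frac{\zeta^{-\eps}W_0}{\zeta\Psi}\,d\zeta .
\]
The pointwise bound on $W_0$ is integrable along the straight sides of $D$. Therefore $e^R|W_1(0)|\le\|W_1\|+C\|W_0\|\le1+C\sqrt\beta$. It follows that $R\le Ce^{-\eps\mu/2}$, and so $\eps\mu R\le C$.
\end{proof}

\begin{theorem}\label{th:jitter}
There is an absolute constant $C$ such that, for every single-input plant \eqref{eq:plant} satisfying Assumption~\ref{as:plant} and every $T>0$ with $\omega T\le1$,
\[
\Big(1+\frac{C}{1+RT}\Big)^{-1}\le\eps_{\rm q}(T)\,\I(T)\le\eps^\star(T)\,\I(T)\le1+\frac{C}{RT}.
\]
Every $\eps<\eps_{\rm q}(T)$ is tolerated by a first-order washout filter.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:necjit} with Propositions~\ref{prop:washout} and~\ref{prop:jit} below.
\end{proof}

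\section{Controller Design}\label{sec:design}
We first turn a static gain into a washout filter. The argument is the usual low-gain one (compare \cite{HLA}), and the filter is the one used in \cite{GCFF}, up to a scaling of its state. Write $\Gamma_h=\int_0^he^{As}ds$.

\begin{proposition}\label{prop:washout}
Problem~\ref{prob} is quadratically solvable if and only if \eqref{eq:Q} holds for the unshifted $F$. In that case it is quadratically solved by
\begin{equation}\label{eq:washout}
u_k=Kx(t_k)+\xi_k,\qquad \xi_{k+1}=\xi_k+\gamma u_k,
\end{equation}
for a suitable row $K$ and scalar $\gamma\ne0$.
\end{proposition}
\begin{proof}
Necessity is Fact~\ref{fact:static}, with $d=0$ and $N$ mapping the closed-loop state to $(x_u(t_k),u_k)$.

Conversely, extend the gain in \eqref{eq:Q} by zero on the stable modes. The matrices $\Phi(h)=I+\Gamma_h(A+BK)$ are block triangular with quadratically stable diagonal blocks. So $\|\Phi(h)\|\le\rho<1$ in some Euclidean norm, and $A+BK$ is nonsingular. Put $x^\circ=-(A+BK)^{-1}B$. Then $g=1+Kx^\circ=\det A/\det(A+BK)$ is nonzero.

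In the coordinates $\tilde\xi=\xi+K\bar x$ and $\tilde x=x-\bar x-x^\circ\tilde\xi$, the closed loop is
\[
\tilde x^+=\Phi(h)\tilde x-\gamma x^\circ u,\qquad \tilde\xi^+=\tilde\xi+\gamma u,\qquad u=K\tilde x+g\tilde\xi .
\]
Take $\gamma=-s/g$ with $s>0$ small. The vector $(\|\tilde x^+\|,|\tilde\xi^+|)$ is bounded entrywise by
$\left[\begin{smallmatrix}\rho+Ms&Ms\\Ms&1-s\end{smallmatrix}\right]$ times $(\|\tilde x\|,|\tilde\xi|)$. This symmetric matrix has norm less than one for small $s$. Hence $\|\tilde x\|^2+\tilde\xi^2$ is a common Lyapunov function.
\end{proof}

\begin{remark}
Without uncertainty, the clock-dependent conditions of \cite[Proposition~2]{GCFF} are equivalent to quadratic stability of the loop with \eqref{eq:washout}; see \cite{Briat}. The stored input only adds a zero diagonal block in a triangular form. Thus $T_{\rm q}$ and $\eps_{\rm q}$ are the feasibility limits of those conditions. For uncertain plants, our upper bounds apply to each member of the uncertainty set, and \eqref{eq:washout} tolerates sufficiently small errors in $(A,B)$.
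\end{remark}

The next two designs treat the pole $\mu$ as part of the hold. Let $y=Hz$ and $v=\ell_\mu z$, where $\ell_\mu F=\mu\ell_\mu$ and $\ell_\mu b=1$. Then \eqref{eq:imp} becomes
\begin{equation}\label{eq:hold}
\dot y=\hat Ay+\hat bv,\qquad v(t)=g(t)v_k,\qquad g(t)=e^{\mu(t-t_k)}\in[1,G],\quad G=e^{\mu T_2},
\end{equation}
where $v_k$ is chosen freely at $t_k$. The pair $(\hat A,\hat b)$ is controllable and carries the remaining eigenvalues of $F$. Normalize its Gramian so that $\hat A+\hat A^\top=\hat b\hat b^\top$. With $r=\hat b^\top y$,
\begin{equation}\label{eq:lossless}
|\hat b|^2=2R,\qquad \tfrac{d}{dt}|y|^2=r^2+2rv,\qquad \dot y=-\hat A^\top y+\hat b(r+v).
\end{equation}

The first design bounds the sampling error through $\dot r$, as in \cite{Mirkin}.

\begin{proposition}\label{prop:linear}
If $2(R+\omega)T_2e^{\mu T_2}<1$, then \eqref{eq:Q} holds for every $T_1\in(0,T_2]$.
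\end{proposition}
\begin{proof}
By \eqref{eq:lossless}, the transfer function from $r+v$ to $r$ is $1-\prod(s-\lambda_i)/(s+\bar\lambda_i)$, the product being over the eigenvalues of $\hat A$. At $s=i\nu$ its modulus is at most $2$, and at most $2R/(|\nu|-\omega)$ if $|\nu|>\omega$. So the gain from $r+v$ to $\dot r$ is at most $2(R+\omega)$, which is less than $\gamma=1/(GT_2)$. The KYP lemma gives $X$ and $M>0$ with
\[
\tfrac{d}{dt}y^\top Xy\le\gamma^2(r+v)^2-\dot r^2-|y|^2/M .
\]
Integrating along the stable loop $v=-r$ shows that $X\succeq0$.

Choose $v_k=-r(t_k)$, and let $\tilde r=r-r(t_k)$. By Cauchy--Schwarz,
$(r+v)^2\le g\,[\tilde r^2+(g-1)v_k^2]$. For $V=|y|^2+y^\top Xy/(G\gamma^2)$ and $y\ne0$, we get
\[
\dot V<(1+1/G)(r+v)^2-v^2-GT_2^2\dot r^2\le G\,(2\tilde r^2-T_2^2\dot r^2).
\]
Over a sampling interval, $\int\tilde r^2\le\frac12T_2^2\int\dot r^2$. Hence $V$ decreases strictly from one sample to the next.
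\end{proof}

The linear law is limited because $r$ may change sign while the hold is amplifying $v$. The second design switches the feedback off whenever that could happen.

\begin{proposition}\label{prop:nonlinear}
If $RT_2e^{\mu T_2}<1/64$ and $\omega T_2<1/64$, then Problem~\ref{prob} is solvable for every $T_1\in(0,T_2]$.
\end{proposition}
\begin{proof}
Since $\omega T_2<2\pi$, the matrix $\Gamma_{h_0}$ is nonsingular. The controller recovers $d$ from $x(t_1)-x(0)=\Gamma_{h_0}(Ax(0)+Bu_0+d)$. It remains to stabilize \eqref{eq:hold} exponentially by a positively homogeneous feedback.

Rescale time so that $T_2=1$. In a Schur basis, remove the imaginary part of the diagonal of $\hat A$. What remains has Frobenius norm at most that of $\hat b\hat b^\top$. So $\|\hat A\|\le\omega+2R\le1/16$.

Put $r_j=\hat b^\top\hat A^jy$ and $N(y)=\sum_{j\ge1}16^j|r_j|^2$. This form is positive definite, since $\hat A$ is nonsingular and an eigenvector orthogonal to $\hat b$ would have an imaginary eigenvalue. Suppose that $i\nu y=\hat Ay+\hat bv$. Then
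\[
8^j|r_j|\le|r|+32R|v| .
\]
For $|\nu|\le1/8$ this follows from $r_{j+1}=i\nu r_j-\hat b^\top\hat A^j\hat bv$. For $|\nu|\ge1/8$ it follows from $|y|\le16|\hat b||v|$. As $32R\le1/(2G)$, summation gives $N\le|r|^2+|v|^2/(4G^2)$. The KYP lemma yields $X$ with
\[
\tfrac{d}{dt}y^\top Xy\le r^2+v^2/(4G^2)-N .
\]
Integrating along $v=-r$ gives $X\succeq-\frac54I$. So $V=|y|^2+\frac14y^\top Xy$ is positive definite.

Let $\hat r$ be the point of smallest modulus in the interval $\{\hat b^\top e^{\hat As}y(t_k):0\le s\le1\}$, and choose $v_k=-2\hat r$. For $t\in[t_k,t_{k+1}]$ and $s\in[0,1]$, variation of constants gives
\[
\big|\hat b^\top e^{\hat As}y(t_k)-\hat b^\top e^{\hat A(s+t_k-t)}y(t)\big|\le4RGe^{1/16}|\hat r|\le0.1|\hat r| .
\]
Taking $s=t-t_k$ gives $r\hat r\ge0.9\hat r^2$. Taking the $s$ at which $\hat r$ is attained gives
$|r|\le1.1|\hat r|+\sum_{j\ge1}|r_j|\le1.1|\hat r|+\sqrt{N/15}$. Therefore
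\[
\dot V\le\tfrac54r^2+2rv+\frac{v^2}{16G^2}-\frac N4\le(3.025-3.6+0.25)\hat r^2+\frac N6-\frac N4\le-\frac N{12}.
\]
So $y$, and with it $v$, decays exponentially.
\end{proof}

The last design uses the model of Section~\ref{sec:jitter}. By \eqref{eq:step}, the choice $\delta=0$ is the minimum-energy feedback for the period $T$.

\begin{proposition}\label{prop:jit}
There is an absolute constant $C$ such that, if $\omega T\le1$ and
$\eps\I(T)\big(1+C/(1+RT)\big)<1$, then \eqref{eq:Q} holds on $[T(1-\eps),T(1+\eps)]$.
\end{proposition}
\begin{proof}
Let $T=1$ and $w=p(f)$, so that $\delta=0$ and $f_1=\Phi(\eta)f$ is linear in $f$. Consider the compact convex hull of the operators $f_1\otimes f_1-f\otimes f$ with $\|f\|=1$ and $|\eta|\le\eps$.

Suppose that it contains some $\Delta\succeq0$. The corresponding finite ensemble has $E^2=\en{w}^2+\tr\Delta$ and $\en{p_1}^2\le E^2$. For a large constant in the hypothesis, Lemma~\ref{lem:energy} applies and gives $E^2\le(\kappa^2+O(\kappa\vartheta))E^2$, with a factor less than one. Thus $E=0$ and every $f$ vanishes, contradicting $\|f\|=1$.

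The hull is therefore strictly separated from the positive semidefinite cone. This gives $P\succeq0$ with $\Phi(\eta)^\top P\Phi(\eta)\prec P$ for all $|\eta|\le\eps$, and then $P\succ0$. Apply Fact~\ref{fact:static} with $Nf=f+b\,p(f)$.
\end{proof}

\section{Examples}\label{sec:ex}
\emph{One unstable pole.} The nominal plant in the example of \cite{GCFF} has the poles $(1\pm\sqrt5)/2$. Here $R=\omega=0$, so $T_{\rm q}=\infty$. The finite values reported there come from the model uncertainty or from the relaxations used in the design.

\emph{Many unstable poles.} Suppose that the unstable poles are $n\ge2$ copies of $1$. Then $\mu=1$, $R=n-1$ and $\tau(R)\ge1/n$. Theorem~\ref{th:masi} and Proposition~\ref{prop:nec} give
\[
\frac1{2n}\le T_{\rm q}\le T^\star\le\frac{14}{n-1}.
\]
The sampling rate must grow linearly with $n$, although every unstable time constant equals one and periodic sampling works at any rate. For fixed $T$ and $n\to\infty$, Laplace's method and Theorem~\ref{th:jitter} give
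\[
\eps_{\rm q}(T)\sim\eps^\star(T)\sim2n\sinh(T)\,e^{-nT}.
\]

\emph{An unbounded gap.} Take a controllable plant with the poles $\mu\ge3$ and $\pm i$. Then $R=0$ and $\omega=1$, so
\[
T^\star\ge\frac1{64},\qquad T_{\rm q}\le C\,\frac{\log\mu}{\mu}.
\]
Nonlinear feedback is known to outperform linear feedback for some uncertain systems \cite{BM}. Here the sampling alone produces an unbounded ratio against all quadratic linear designs, whatever their order or the degree of the clock-dependent certificate.

\section{Conclusion}
For single-input affine plants with known matrices and measured state, three numbers read from the unstable poles determine the maximum allowable sampling interval up to absolute constants. This holds both for arbitrary controllers and for quadratic washout designs. When $\omega T\le1$, the jitter margin is $1/\I(T)$ with relative error $O(1/(RT))$, and a first-order washout filter attains it. Several inputs, output feedback without a clock, and large model uncertainty are not covered. It also remains open whether controllers \eqref{eq:lti} without a quadratic certificate can close the gap when $R<\omega<\mu$.

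\begin{thebibliography}{99}
\bibitem{BM} F. Blanchini and A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. \emph{IEEE Trans. Automat. Control}, 44, 1999.
\bibitem{Briat} C. Briat. Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. \emph{Automatica}, 49:3449--3457, 2013.
\bibitem{Elia} N. Elia. Remote stabilization over fading channels. \emph{Systems Control Lett.}, 54, 2005.
\bibitem{EM} N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. \emph{IEEE Trans. Automat. Control}, 46, 2001.
\bibitem{FX} M. Fu and L. Xie. The sector bound approach to quantized feedback control. \emph{IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{FN} H. Fujioka and T. Nakai. Stabilising systems with aperiodic sample-and-hold devices: state feedback case. \emph{IET Control Theory Appl.}, 4:265--272, 2010.
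\bibitem{GCFF} F. Giorgetti, F. Crocetti, M. L. Fravolini and F. Ferrante. Robust aperiodic sampled-data washout control for uncertain affine systems. arXiv:2505.23534, 2025.
\bibitem{HLA} M. A. Hassouneh, H.-C. Lee and E. H. Abed. Washout filters in feedback control: benefits, limitations and extensions. \emph{Proc. American Control Conference}, 2004.
\bibitem{Hetel} L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard and S.-I. Niculescu. Recent developments on the stability of systems with aperiodic sampling: an overview. \emph{Automatica}, 76:309--335, 2017.
\bibitem{MM} R. H. Middleton and D. E. Miller. On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{Mirkin} L. Mirkin. Some remarks on the use of time-varying delay to model sample-and-hold circuits. \emph{IEEE Trans. Automat. Control}, 52, 2007.
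\bibitem{NE} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem{OWYH} K. Okano, M. Wakaiki, G. Yang and J. P. Hespanha. Stabilization of networked control systems under clock offsets and quantization. \emph{IEEE Trans. Automat. Control}, 63, 2018.
\bibitem{Rantzer} A. Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28:7--10, 1996.
\bibitem{SL} D. Schwarzmann and J. Lunze. Robust control design for LTI systems with sampling-time jitter. arXiv:2611.17046, 2026.
\bibitem{SNF} B. Sz.-Nagy and C. Foias. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\end{thebibliography}

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Fix $d$ and the initial value of the stable modes. For each coordinate vector $z_0$, the given controller provides causal impulses such that $z_k\to0$ along every sampling sequence. Stop at the first $k$ at which the $\ell^1$ norm of $z_k$ is at most $1/2$. The tree of sampling sequences is finitely branching. By K\"onig's lemma, the stopping times are bounded by some $k_0$, and only finitely many states and impulses occur before stopping.

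Expand a general $z_0$ in coordinate vectors and superpose the scaled strategies. Whenever one component stops, expand its current state and restart in the same way. The coefficients of the $j$th generation have absolute sum at most $2^{-j}$ times the $\ell^1$ norm of $z_0$. At step $k$, only generations $j\ge k/k_0-1$ are active. The claim follows with $\rho=2^{-1/k_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $T=1$. For $k\ge1$ take $t_k=k+\eps\chi_k$, where the $\chi_k\in\{0,1\}$ are independent and equal $1$ with probability $\beta$. Apply Lemma~\ref{lem:exp} with the intervals $1-\eps,1,1+\eps$ and with $z_0$ not parallel to $b$. Then
\begin{equation}\label{eq:moment}
z_0+\sum_{k\ge0}e^{-Ft_k}bw_k=0,
\end{equation}
so the $w_k$ with $k\ge1$ are not all zero.

For $i=0,1$ let $w_k^i=w_k\mathbf 1\{\chi_k=i\}$. Let $D_k$ be the conditional expectation given $\chi_1,\dots,\chi_k$ minus that given $\chi_1,\dots,\chi_{k-1}$. Define the $\ell^2(L^2)$-valued functions
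\[
W_i(\zeta)=\Big(\sum_{j\ge0}\zeta^jD_kw^i_{k+j}\Big)_{k\ge1}.
\]
They are analytic on the closed disc, by exponential decay. Apply $D_k$ to \eqref{eq:moment} and multiply by $e^{Fk}$. Since $b$ is cyclic for $F$, this gives the asserted zeros.

By orthogonality of martingale differences, $\|W_i\|^2\le\sum_{k\ge1}\mathbb E(w_k^i)^2$. Each $w_k^i$ is $\mathbf 1\{\chi_k=i\}$ times a function of $\chi_1,\dots,\chi_{k-1}$. Hence
\[
|W_0(0)|^2=\beta\sum_{k\ge1}\mathbb E(w_k^0)^2,\qquad |W_1(0)|^2=(1-\beta)\sum_{k\ge1}\mathbb E(w_k^1)^2 .
\]
The pair $(W_0,W_1)$ is therefore nonzero and, once normalized, has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Recall that $|\arg a_i|\le1$. By \eqref{eq:factor}, each factor of $1/\Theta$ has decreasing modulus on $[0,1]$. Put $\J=\int_0^1s\,ds/\Theta(s)$. Then
\begin{equation}\label{eq:J}
\J\ge\tfrac12,\qquad 1/\Theta(s)\le2\J/s^2\quad(0<s\le1).
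\end{equation}

\emph{Step 1: the weight $1/\Theta$ concentrates at the origin.} We show that
\begin{equation}\label{eq:conc}
\J\le C\vartheta\I .
\end{equation}
Since $\J\le\I$, we may assume that $R'$ is large. The ratio $\J/\I$ is the mean of a density proportional to $1/\Theta$. Deleting a decreasing factor from a density can only increase its mean. Keep only the factors of $a_1,a_2$, whose moduli are comparable to $1/(s+|a_i|)$. We have
\[
\int_0^1\frac{ds}{(s+|a_1|)(s+|a_2|)}\ge\frac1{2|a_2|},\qquad
\int_0^1\frac{s\,ds}{(s+|a_1|)(s+|a_2|)}\le|a_2|^{-1/2}.
\]
So $\J/\I\le C|a_2|^{1/2}$, which proves \eqref{eq:conc} if $\sigma_2\ge2\log R'$.

Otherwise let $s_0=C_0/R'$, with $C_0$ a large absolute constant. For large $R'$ we have $s_0\le1/2$ and $s_0\sigma_i\le1$ for $i\ge2$. Differentiating \eqref{eq:factor} gives, for $s_0\le s\le1/2$,
\[
\frac{s\Theta'(s)}{\Theta(s)}\ge c\sum_i\frac{s(1-|a_i|)}{s+|a_i|}\ge\frac c4\sum_{i\ge2}\min\{1,s_0\sigma_i\}=\frac{cC_0}4\ge3 .
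\]
Hence $1/\Theta(s)\le8(s_0/s)^3/\Theta(s_0)$ on $[s_0,1]$. So $\J\le s_0\I+8s_0^2/\Theta(s_0)\le9s_0\I$, and \eqref{eq:conc} follows.

In particular, $\eps\J\le C\kappa\vartheta$, and we may assume that $\eps\le1/2$. By \eqref{eq:m}, $\theta+|\Theta'(0)|\le C\vartheta$.

\emph{Step 2: the generator.} For $f\in\mathcal K$ and $\zeta\notin[0,\infty)$,
\begin{equation}\label{eq:gen}
(Ff)(\zeta)=-\log(-\zeta)f(\zeta)+(\mathcal Cf)(\zeta),\qquad (\mathcal Cf)(\zeta)=\int_0^\infty\frac{f(s)}{\zeta-s}\,ds .
\end{equation}
For $f=1/(\zeta+a)$ this follows by partial fractions. The general case follows by linearity and differentiation in $a$.

Put $f^\sharp(\zeta)=f(1/\zeta)/\zeta$, so that $f^\sharp(0)=q(f)$. On the unit circle, $\log(-\zeta)$ is imaginary. The inner product of $1/(\zeta-s)$ with $f$ is $f^\sharp(s)$ for $s<1$ and $0$ for $s>1$. Thus
\begin{equation}\label{eq:diss}
\langle Ff,f\rangle=\int_0^1f(s)f^\sharp(s)\,ds .
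\end{equation}

\emph{Step 3: pointwise bounds.} Let $\mathbb A=\{1/2\le|\zeta|\le2\}\setminus[0,\infty)$, and put
\[
Y=\eps\sup_{t\in[0,1],\ \zeta\in\mathbb A}\en{\mathcal Cf_t(\zeta)},\qquad \bar E=E+Y,\qquad \psi=\max\{1,1/|\Theta|\}.
\]
Here $Y<\infty$, because $\mathcal K$ is finite-dimensional and its elements are analytic near $[0,\infty)$. Fix $\zeta\in\mathbb A$ that is not a pole, with $\rho=|\zeta|\ne1$. Write $u=\en{f(\zeta)}$, $u_t=\en{f_t(\zeta)}$ and $D=\psi(\zeta)\bar E$.

The functions $\Theta f$ and $f^\sharp$ are analytic in the disc and have norm $\|f\|$. So evaluation at $\zeta$ has squared norm at most $\psi^2/|1-\rho|$, and
\[
|u_1^2-u^2|\le D^2/|1-\rho| .
\]
By \eqref{eq:step}, $|\rho u_0-u|\le2D$. By \eqref{eq:gen}, $f_t(\zeta)$ solves a scalar linear equation in $t$ whose fundamental solution has modulus $\rho^{-t\eta}$. Hence $u_t\le\max\{\rho,1/\rho\}^{1/2}u_{t'}+2D$ for all $t,t'$. It follows that
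\[
u_1\le\rho^{-1/2}u+4D\quad(\rho>1),\qquad u\le\rho^{1/2}u_1+4D\quad(\rho<1).
\]
Insert these in the bound on $|u_1^2-u^2|$ and solve the resulting quadratic inequality. This gives
\begin{equation}\label{eq:point}
\en{f_t(\zeta)}\le\frac{C\psi(\zeta)\bar E}{|1-|\zeta||},\qquad \tfrac12\le|\zeta|\le2,
\end{equation}
where the positive axis is included by continuity. By the maximum principle,
\begin{equation}\label{eq:inner}
\en{(\Theta f_t)(\zeta)}+\en{f_t^\sharp(\zeta)}\le C\bar E,\qquad|\zeta|\le19/20 .
\end{equation}

\emph{Step 4: bounds near the positive axis.} Let $|\arg\zeta|\le1/2$, $|\zeta|\le1$ and $c_0=\cos(3/2)$. Then $|\zeta+a_i|\ge c_0|\zeta|+|a_i|$, so \eqref{eq:factor} gives $|\Theta(\zeta)|\ge\Theta(c_0|\zeta|)$. By \eqref{eq:J}, $\psi\le C\J$ if $|\zeta|\ge1/4$.

If $|\zeta|\ge19/20$, the right side of \eqref{eq:factor} is at most $1+(1-|a_i|^2)/9$. The square of this number is at most $1+(1-|a_i|^2)/3$, which is at most the value of \eqref{eq:factor} at $\zeta=1/2$. So in this range $\psi^2\le1/\Theta(1/2)\le8\J$. Outside the disc, $\psi=1$.

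To remove the singularity in \eqref{eq:point}, consider the region $19/20\le|\zeta|\le20/19$, $|\arg\zeta|\le1/2$, which contains no pole. On its boundary, $|(\zeta-e^{i/2})(\zeta-e^{-i/2})|\le C|1-|\zeta||$. Apply the maximum principle to this polynomial times $f_t$. Together with \eqref{eq:point} and \eqref{eq:inner}, we obtain, for $|\arg\zeta|\le1/4$,
\begin{equation}\label{eq:sector}
\en{f_t(\zeta)}\le C\sqrt\J\,\bar E\quad\Big(\tfrac{19}{20}\le|\zeta|\le\tfrac{20}{19}\Big),\qquad
\en{f_t(\zeta)}\le\frac{C\J\bar E}{|\zeta|}\quad\Big(|\zeta|\ge\tfrac14\Big).
\end{equation}

\emph{Step 5: $\mathcal C$ is nearly of rank one.} Let $\zeta\in\mathbb A$, and split the integral in \eqref{eq:gen} at $1/4$. Rotate the half-line $[1/4,\infty)$ about its endpoint by the angle $1/4$, away from the half-plane containing $\zeta$. On the new path $|\zeta-s|\ge c|s|$. By \eqref{eq:sector}, this part has norm at most $C\J\bar E$.

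On $[0,1/4]$, \eqref{eq:inner} and Cauchy's estimate give $\en{(\Theta f_t)(s)/(\zeta-s)-p_t/\zeta}\le Cs\bar E$. Integrate against $ds/\Theta(s)$, and note that $\int_{1/4}^1ds/\Theta\le4\J$. The result is
\begin{equation}\label{eq:rankone}
\en{\mathcal Cf_t(\zeta)-\I p_t/\zeta}\le C\J\bar E .
\end{equation}
Let $q_t=q(f_t)$. The number $p(Ff_t)$ is the mean of $\Theta Ff_t$ on $|\zeta|=1/2$, and $q(Ff_t)$ is the mean of $\zeta Ff_t$ on $|\zeta|=2$. From \eqref{eq:gen}, \eqref{eq:inner}, \eqref{eq:rankone} and Step 1,
\begin{equation}\label{eq:pq}
\en{\dot p_t}\le\kappa|\Theta'(0)|\en{p_t}+C\eps\J\bar E\le C\kappa\vartheta\bar E,\qquad
\en{\dot q_t-\eta\I p_t}\le C\kappa\vartheta\bar E .
\end{equation}
Now $\en{p_1}^2\le\en{w+\theta\delta}^2+\|\Delta\|_1\le2E^2$. So $\en{p_t}\le2E+C\kappa\vartheta\bar E$, and \eqref{eq:rankone} gives $Y\le8E+C\kappa\vartheta\bar E$. If $\kappa\vartheta$ is small enough, then $\bar E\le CE$.

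With \eqref{eq:pq}, this proves the second relation in \eqref{eq:balance}. If $E=0$, then \eqref{eq:inner} shows that every $f_1$ is zero, and $\Delta=0$ then forces every $f$ to be zero.

\emph{Step 6: the energy balance.} For $0\le s\le19/20$, \eqref{eq:inner} and Cauchy's estimate give
$\sum\nu\,|(\Theta f_t)(s)f_t^\sharp(s)-p_tq_t|\le CsE^2$. For $19/20\le s\le1$, \eqref{eq:sector} gives $\sum\nu\,|f_t(s)f_t^\sharp(s)|\le C\J E^2$. By \eqref{eq:diss},
\[
\sum\nu\,\big|\langle Ff_t,f_t\rangle-\I p_tq_t\big|\le C\J E^2 .
\]
We have $\frac d{dt}\|f_t\|^2=2\eta\langle Ff_t,f_t\rangle$. Use \eqref{eq:pq} to replace $\eta\I p_t$ by $\dot q_t$, and integrate over $t$:
\[
\sum\nu\,(\|f_1\|^2-\|f_0\|^2)=\en{q_1}^2-\en{q_0}^2+O(\kappa\vartheta E^2).
\]
By \eqref{eq:pq}, $\en{q_1-q_0-\eta\I p_0}\le C\kappa\vartheta E$. By \eqref{eq:step}, $q_0=\delta+\theta w$. Since $\theta\le\vartheta$, the right side equals
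\[
\en{\delta+\eta\I p_0}^2-\en{\delta}^2+O(\kappa\vartheta E^2).
\]
Adding $\sum\nu(\|f_0\|^2-\|f\|^2)=\en{\delta}^2-\en{w}^2$ gives the first relation in \eqref{eq:balance}.
\end{proof}

\end{document}
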